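# What Representational Similarity Measures Imply about Trained Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Centered kernel alignment (CKA), canonical correlation analysis (CCA) and the GULP distance measure the average agreement between regression decoders fitted to two neural representations. Most decoding analyses use classifiers instead, which depend nonlinearly on the labels. We show that the same measures govern support vector machines, multi-class logistic regression and other convex classifiers. For two fixed representations with bounded kernels and small coherence, we give an asymptotically exact formula for the average decoding similarity. On random tasks the normalized similarity equals a ridge-regularized CKA times an explicit factor. For two classes and monotone losses, this factor lies between $\sqrt2-1$ and $1$. When the spectra and losses match, it is the generating function of a branching process evaluated at the chance-corrected CKA. We then remove the coherence assumption. For smooth losses, the distance between normalized kernels bounds the average distance between classifiers, with a constant independent of the numbers of stimuli and neurons. For strictly curved losses, the converse holds once tasks include small random offsets. Neither theorem assumes a probability model for the neural responses.

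## 1 Introduction

Neural representations are routinely compared by CKA [2], CCA [3], GULP [4] and the Procrustes distance [5]. These measures are defined geometrically, but the conclusions drawn from them concern function. Harvey, Lipshutz and Williams [1] linked the two. They showed that the first three measures describe the agreement of optimal linear readouts, averaged over tasks, and that the Procrustes distance bounds their disagreement. Their argument needs the readout to be linear in the target. They left open the extension to support vector machines and multi-class logistic regression.

We ask whether classifiers need similarity measures of their own. There is reason to think they might. A classifier reweights stimuli by their margins, so its effective kernel changes with the task. Two networks solving the same task also select different support vectors.

We show that the existing measures suffice, in two senses. Theorem 1 gives the joint law of two classifiers trained on the same random task, when the kernels have small coherence. It reduces their average similarity to that of two linear decoders, with an adjusted penalty and an adjusted task covariance. Corollary 1 turns this into a formula in terms of CKA. Theorem 2 gives dimension-free inequalities without any coherence condition, so it also covers clustered and duplicated stimuli.

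The closest result on pairs of classifiers is due to Loureiro et al. [6], who found their limiting joint law for correlated Gaussian features. Gerace et al. [7] showed that the Gaussian theory of one classifier with random labels extends to mixtures, and observed it on real data. Dudeja, Lu and Sen [8, 9] and Wang, Zhong and Fan [10] proved universality results for a single randomly signed matrix with off-diagonal entries of size $M^{-1/2+o(1)}$. Gorini et al. [11] study first-order methods on deterministic matrices. Theorem 1 concerns two deterministic representations and correlated labels, and its coherence may vanish at any rate.

Several ideas in the proof are borrowed. The equations for one network are of the adaptive mean-field type of Opper and Winther [12]. We use a divergence-free iteration [13] and compare consecutive iterates as in [14]. Hermite expansions of such iterations appear in [8], and a contraction argument for the correlation of two estimators appears in [15]. Lemmas 2 and 3 are versions of the graph bounds of [16] and the contraction criterion of [17].

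## 2 Theoretical Framework for Linear Classification

Let $X\in\mathbb R^{M\times N_X}$ and $Y\in\mathbb R^{M\times N_Y}$ hold the centered responses of two networks to $M$ stimuli. Following [1], put $C_X=X^\top X/M$, choose an invertible penalty $G(X)=aC_X+bI$ with $a,b\ge0$, and define

$$K_X=\tfrac1M XG(X)^{-1}X^\top .$$

If $a>0$, the operator norm $\|K_X\|$ is at most $1/a$ for every data set. Norms and inner products of $M\times q$ arrays are Euclidean. We drop the subscript when discussing one network.

### 2.1 Classifying from neural population responses

Encode $q+1$ classes as the unit vertices of a regular simplex in $\mathbb R^q$. For two classes these are $\pm1$. Permutations of the classes act orthogonally on $\mathbb R^q$. They fix no nonzero vector, and only multiples of the identity commute with all of them.

To generate a task, draw $\eta\in\mathbb R^{M\times q}$ with independent $\mathcal N(0,Q)$ columns, where $Q_{ii}=1$. The label $z_i$ is the vertex nearest to $\eta_i$. The choice $Q=I$ gives uniformly random labels. A matrix $Q$ built from a teacher network gives learnable tasks.

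Let $\ell(f,z)$ be convex and Lipschitz in $f\in\mathbb R^q$, and invariant under simultaneous permutations of $f$ and $z$. Examples are the hinge loss $(1-zf)_+$ and the cross-entropy $\log\sum_\zeta e^{\langle f,\zeta\rangle}-\langle f,z\rangle$. The classifier solves

$$\underset{W}{\text{minimize}}\quad \tfrac1M\sum_i\ell(W^\top x_i,z_i)+\tfrac12\operatorname{Tr}W^\top G(X)W .$$

Its readout $f=XW$ is characterized by

$$f=K\alpha,\qquad \alpha_i\in-\partial\ell(f_i,z_i). \tag{1}$$

The linear loss $-zf$ gives the decoder $f=Kz$ of [1]. We study the *average decoding similarity* $\mathbb E\langle f_X,f_Y\rangle$ and the squared *average decoding distance* $\mathbb E\|f_X-f_Y\|^2$. Only the task is random.

### 2.2 Replacing a classifier by an effective linear decoder

Fix a partition of the stimuli into groups. One group is the simplest choice, and finer partitions allow unequal leverages. The loss may depend on the group, so a group with zero loss is a test set.

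Let $\mathcal D$ be the diagonal matrices that are constant on groups. Scalar operations on $\mathcal D$ act entrywise. Let $\Pi(A)\in\mathcal D$ be the diagonal of $A$, averaged within groups. We assume $\Pi(K)>0$. For $\Lambda\in\mathcal D$ with $\Lambda\ge0$, define

$$J=(I+K\Lambda)^{-1}K,\qquad \tau=\frac{\Pi(J)}{1-\Lambda\Pi(J)},\qquad L=(1+\Lambda\tau)\big(J-\Pi(J)\big).$$

At each stimulus define a readout $p$, a residual $\alpha$ and an effective target $s$:

$$p(h,z)=\arg\min_f\Big\{\ell(f,z)+\frac{|f-h|^2}{2\tau}\Big\},\qquad \alpha(h,z)=\frac{p-h}{\tau},\qquad s=\alpha+\Lambda p .$$

In the *one-stimulus model*, $\eta$ and $g$ are independent standard normal vectors in $\mathbb R^q$, $z$ is the vertex nearest to $\eta$, and $h=m\eta+\sigma g$. Put

$$\beta=\tfrac1q\mathbb E\langle s,\eta\rangle,\qquad e=s-\beta\eta,\qquad S=\tfrac1q\mathbb E|e|^2 .$$

A *calibration* is a triple $(\Lambda,m,\sigma)\in\mathcal D^3$, with $\Lambda,\sigma\ge0$, such that

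$$\mathbb E\langle s,g\rangle=0,\qquad m=\Pi(L\beta Q),\qquad m^2+\sigma^2=\Pi\big(L(\beta Q\beta+S)L^\top\big). \tag{2}$$

For $B\ge1$, call it *$B$-regular* if $\|K\|,\|Q\|,\Lambda,|m|,\sigma$ and the Lipschitz constants of $\ell(\cdot,z)$ and $\alpha(\cdot,z)$ are all at most $B$.

**Proposition 1.** *Let $\|K\|,\|Q\|\le B$ and let the losses be $B$-Lipschitz. Suppose that $Q=I$ or that every group has at least $M/B$ stimuli. Suppose also that on each group one of the following holds:*

- *$\nabla\ell$ is $B$-Lipschitz;*
- *$\ell$ is the hinge loss, $\Pi(K)\ge1/B$, and the group has at least $(1+1/B)\operatorname{rank}K$ stimuli.*

*Then a $B'$-regular calibration exists, with $B'$ depending only on $B$ and $q$.*

The proof is in Appendix A.1. The remaining nonsmooth cases can be treated to any accuracy by convolving $\ell$ with a narrow Gaussian. Indeed, $f$ minimizes $\sum_i\ell(f_i,z_i)+\frac12\langle f,K^+f\rangle$ over the range of $K$, and this objective is $1/B$-strongly convex. Hence

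$$\sup|\ell-\ell'|\le\delta\quad\Longrightarrow\quad\|f-f'\|^2\le2BM\delta. \tag{3}$$

### 2.3 Comparing two networks through their classifiers

Calibrate each network separately, possibly with different losses. Couple the two one-stimulus models by using the same $\eta$ and taking $g_X,g_Y$ jointly Gaussian with

$$\operatorname{Cov}(\sigma_Xg_X,\sigma_Yg_Y)=cI_q,\qquad c\in\mathcal D,\quad |c|\le\sigma_X\sigma_Y .$$

Put $\Gamma(c)=\frac1q\mathbb E\langle e_X,e_Y\rangle$. The *effective task covariance* $T$ and the value of $c$ are defined by

$$T=\beta_XQ\beta_Y+\Gamma(c),\qquad m_Xm_Y+c=\Pi(L_XTL_Y^\top). \tag{4}$$

Define the *coherence* $\mu$ as the largest value of

$$\frac1M\sum_i\max_j\big|(A-\Pi(A))_{ij}\big|$$

over $A\in\{Q,\ J,\ JDQ,\ JDJ',\ JDQD'J'\}$. Here $J,J'\in\{J_X,J_Y\}$, and $D,D'\in\mathcal D$ have norm at most one. For random labels and one group, only $J_X$, $J_Y$ and their pairwise products need to be inspected.

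**Theorem 1.** *For every $B,q$ and $\varepsilon>0$ there is $\mu_0>0$ with the following property. For any two networks with $B$-regular calibrations, (4) has exactly one solution. If $\mu\le\mu_0$, then*

$$\Big|\,\mathbb E\langle f_X,f_Y\rangle-q\operatorname{Tr}(J_XTJ_Y)\Big|\le\varepsilon M . \tag{5}$$

*Moreover, the squared 2-Wasserstein distance between the law of $(f_{X,i},f_{Y,i},\eta_i)$ and the law of $(p_X,p_Y,\eta)$ in the coupled model at stimulus $i$ is at most $\varepsilon$ on average over $i$.*

The proof is in Appendix A.2. For linear decoders, [1] gives $\operatorname{Tr}(K_XK_zK_Y)$ with $K_z=\mathbb Ezz^\top$. Equation (5) has the same form, with $J$ in place of $K$ and $T$ in place of $K_z$. With one group it reads

$$\tfrac1q\mathbb E\langle f_X,f_Y\rangle\approx\beta_X\beta_Y\operatorname{Tr}(J_XQJ_Y)+\Gamma(c)\operatorname{Tr}(J_XJ_Y).$$

Thus the nonlinear part of a classification problem acts as an isotropic regression task. The CKA numerator appears even when the tasks are structured.

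Appendix A.4 shows that $\mu=O(\sqrt{\log M/M})$ for Lipschitz networks driven by Gaussian inputs. The coherence hypothesis cannot be dropped. Let $K$ consist of diagonal blocks $\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, with $Q=I$ and one group. By (1), the hinge readout is $Kz$, which takes three values. The model has a continuous component that does not depend on $M$.

## 3 Interpretations of CKA and Related Measures for Classifiers

Take $Q=I$ and one group. Then $\Lambda$ is a scalar and

$$J_X=\tfrac1MX\big((a+\Lambda_X)C_X+bI\big)^{-1}X^\top .$$

This is a kernel of the family studied in [1], with $a$ increased by $\Lambda_X$.

| Penalty $G$ | Measure associated with $J$ |
|---|---|
| $bI$, with $\Lambda=0$ | Linear CKA |
| $bI$, with $\Lambda>0$ | GULP with ridge $b/\Lambda$ |
| $C_X+\lambda I$ | GULP with ridge $\lambda/(1+\Lambda)$ |
| $C_X$ | CCA |

Write $\operatorname{CKA}(A,A')=\operatorname{Tr}(AA')/(\|A\|_F\|A'\|_F)$. Define the chance-corrected score

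$$r=\operatorname{CKA}\big(J_X-\Pi(J_X),\,J_Y-\Pi(J_Y)\big).$$

Expand $s/(\mathbb E|s|^2)^{1/2}=\sum_k\hat s_k$ by Hermite degree in $g$, with $\eta$ fixed. Then $P_k=\mathbb E|\hat s_k|^2$ is a probability distribution.

**Corollary 1.** *Suppose the calibrations are $B$-regular, $\sigma_X\sigma_Y>0$, and $\mathbb E\|f_X\|^2,\mathbb E\|f_Y\|^2\ge M/B$. As $\mu\to0$,*

$$\frac{\mathbb E\langle f_X,f_Y\rangle}{\sqrt{\mathbb E\|f_X\|^2\,\mathbb E\|f_Y\|^2}}=\Phi\cdot\operatorname{CKA}(J_X,J_Y)+o(1), \tag{6}$$

*where $\Phi$ is the unique solution in $[-1,1]$ of*

$$\Phi=\sum_k\langle\hat s_{X,k},\hat s_{Y,k}\rangle_{L^2}\,(r\Phi)^k. \tag{7}$$

*(a) For two classes and any two losses that are nonincreasing in $zf$, we have $\sqrt2-1\le\Phi\le1$.*

*(b) Suppose the losses agree and $K_X,K_Y$ have the same spectrum, and use a common calibration. Then*

$$\Phi=\mathbb E\,r^{\,n},$$

*where $n$ counts the descendants of the root in a subcritical Galton–Watson tree with offspring law $(P_k)$. For two classes and $r\ge0$,*

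$$\frac1{1+\sqrt{1-r^2}}\le\Phi\le1 .$$

*Proof.* Since $\Pi(L)=0$, we have $m=0$ and $T=\frac1q\mathbb E\langle s_X,s_Y\rangle I$. Let $\Phi$ be the correlation of $s_X$ and $s_Y$. Applying (5) to $(X,Y)$, $(X,X)$ and $(Y,Y)$ gives (6).

Put $\rho=c/(\sigma_X\sigma_Y)$. Equations (2) and (4) give $\sigma^2=\Pi(L^2)\mathbb E|s|^2/q$ and $\rho=r\Phi$. Mehler's formula now gives (7). By (9) and (10) in the appendix,

$$\sum_kkP_k=\frac{\sigma^2\,\mathbb E\|\nabla_hs\|_F^2}{\mathbb E|s|^2}\le\frac{\Pi(L^2)\Lambda}{\tau}<1 .$$

So the right side of (7) is a contraction of $[-1,1]$.

For two classes, symmetry makes $\mathbb E[sg\mid\eta]$ constant, and this constant is zero by (2). Hence $P_1=0$ and $P_0\ge1/2$. In (a), both $\hat s_{X,0}$ and $\hat s_{Y,0}$ are positive multiples of $z$. Cauchy–Schwarz gives $\Phi\ge(1-\rho^2)/2\ge(1-\Phi^2)/2$, which proves (a).

In (b), conditioning on the number of children of the root shows that $\mathbb Er^n$ solves (7). For $0\le\rho\le1$ and $k\ge2$ we have $1-\rho^k\le\frac k2(1-\rho^2)$. With two classes this yields $\Phi\ge(1+r^2\Phi^2)/2$, and the last bound follows. ∎

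**CKA and GULP.** In case (b), $r=(\operatorname{CKA}-\gamma)/(1-\gamma)$, where $\gamma=(\operatorname{Tr}J)^2/(M\operatorname{Tr}J^2)$ is the participation ratio per stimulus. Once the loss and the spectrum are fixed, classifier similarity is therefore a function of $\operatorname{CKA}(J_X,J_Y)$ alone. This function is strictly increasing above the chance level $\gamma$.

**Canonical correlation analysis.** If $G=C_X$ and both networks have rank $N$, the spectra match automatically. Then $\operatorname{CKA}(J_X,J_Y)$ is the mean squared canonical correlation and $\gamma=N/M$.

**Held-out stimuli.** Add a second group with zero loss and $\Lambda=0$. The equations for the training group are those above, applied to the training block of $K$. On the test group $s=0$ and $p=h$. By (4), the two test scores are Gaussian with correlation $\Phi r_{\rm test}$, where $r_{\rm test}$ is the cosine between the test-by-training blocks of $J_X$ and $J_Y$. Suppose the test fraction and the score variances stay bounded below. Then two binary classifiers disagree on a random test stimulus with probability $\pi^{-1}\arccos(\Phi r_{\rm test})+o(1)$.

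## 4 Relating the Shape of Neural Representations to Classification

Clustered stimuli can make the coherence large, and then the Gaussian description fails. The link with kernel distance survives.

In this section both networks use the same loss. We allow a task to include independent offsets $\vartheta_i\sim\mathcal N(0,\nu^2I_q)$, where $0\le\nu\le1$, so that the loss at stimulus $i$ is $\ell(f_i+\vartheta_i,z_i)$. Ordinary classification is the case $\nu=0$.

**Theorem 2.** *Let $\|K_X\|,\|K_Y\|\le B$ and $I/B\preceq Q\preceq BI$. Suppose that $\ell$, $\nabla\ell$ and $\nabla^2\ell$ are $B$-Lipschitz. Then*

$$\mathbb E\|f_X-f_Y\|^2\le C\,\|K_X-K_Y\|_F^2,$$

*where $C$ depends only on $B$ and $q$. If $\nabla^2\ell$ is everywhere positive definite, then also*

$$\mathbb E\|f_X-f_Y\|^2\ge c_0\,\nu^2\,\|K_X-K_Y\|_F^2,$$

*where $c_0>0$ depends only on $B$, $q$ and $\ell$.*

The proof is in Appendix A.3. Both parts apply to multi-class logistic regression. For $G=C_X+\lambda I$, the kernel distance is the sample GULP distance and the norm hypothesis is automatic. The theorem then holds for every pair of representations, uniformly in $\lambda$.

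A bound taken task by task gives only $CM\|K_X-K_Y\|^2$, which can be larger by a factor of $M$. For the hinge loss, (3) and Theorem 2 give

$$\mathbb E\|f_X-f_Y\|^2\le\delta M+C_\delta\|K_X-K_Y\|_F^2\qquad\text{for every }\delta>0 .$$

Now let $\mathcal P$ be the Procrustes distance between $\tilde X=XG(X)^{-1/2}/\sqrt M$ and the corresponding $\tilde Y$. Put $\Delta=K_X-K_Y$ and $\mathcal R_\Delta=\|\Delta\|_*^2/\|\Delta\|_F^2$, where $\|\cdot\|_*$ is the nuclear norm.

**Corollary 2.** *Under all the hypotheses of Theorem 2, if $\Delta\ne0$, then*

$$c_0\nu^2\,\mathcal P^4/\mathcal R_\Delta\ \le\ \mathbb E\|f_X-f_Y\|^2\ \le\ 4BC\,\mathcal P^2 .$$

*Proof.* After optimal alignment, $\Delta=\tilde X(\tilde X-\tilde Y)^\top+(\tilde X-\tilde Y)\tilde Y^\top$, so $\|\Delta\|_F\le2\sqrt B\,\mathcal P$. Proposition 3 of [1] gives $\mathcal P^4\le\mathcal R_\Delta\|\Delta\|_F^2$. ∎

## 5 Discussion

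The decoding interpretation of CKA, CCA and GULP does not depend on the linearity of regression. At small coherence, the loss selects a ridge parameter and a correction factor. At any coherence, kernel distance and Procrustes distance control the disagreement of smooth classifiers.

Several limitations remain. Theorem 1 gives no explicit rate, and both theorems treat balanced classes. The norm bounds exclude very strongly correlated tasks and the limit of vanishing penalty. The lower bound in Theorem 2 uses random offsets, and we do not know whether a dimension-free converse holds without them.

## A Appendix

### A.1 The calibration equations

Suppose $\|K\|,\Lambda\le B$, and put $\kappa=B^2/(1+B^2)$. From $J=K^{1/2}(I+K^{1/2}\Lambda K^{1/2})^{-1}K^{1/2}$ we obtain

$$(1-\kappa)K\preceq J\preceq K,\qquad \Lambda^{1/2}J\Lambda^{1/2}\preceq\kappa I,\qquad J\Lambda J\preceq\kappa J. \tag{8}$$

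Thus $\theta=\Lambda\Pi(J)\le\kappa$. We have $1+\Lambda\tau=1/(1-\theta)$ and $L=(1+\Lambda\tau)J-\tau$, so $\tau$ and $\|L\|$ are bounded. Also

$$\Pi(L\Lambda L^\top)=\frac{\Pi(J\Lambda J)-\theta\Pi(J)}{(1-\theta)^2}\le\frac{\kappa-\theta}{1-\theta}\,\tau\le\kappa\tau. \tag{9}$$

Put $R=L\beta-m$. Given the second equation of (2), the third is equivalent to $\sigma^2=\Pi(RQR^\top+LSL^\top)$.

**Proof of Proposition 1.** Fix $0<\delta\le1$ and put $\Lambda_*=2(B+1)$. We use (8) with $\Lambda_*$ in place of $B$. Take $(\Lambda,u,w)\in\mathcal D^3$ with $0\le\Lambda\le\Lambda_*$, $|u|\le B$ and $0\le w\le B^2$.

The map $\mathcal A(x)=\Pi(JxQ)$ is positive semidefinite on $\mathcal D$ for the Frobenius inner product. Since $\operatorname{Tr}(xQx)=\|x\|_F^2$, (8) gives $\|\mathcal A\|\le B$ and $\|\Lambda^{1/2}\mathcal A\Lambda^{1/2}\|\le\kappa$. By the Neumann series,

$$\beta=u+\Lambda\Pi(J\beta Q)$$

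has a unique solution, and $\|\beta\|_F\le C\sqrt M$. If all groups have at least $M/B$ stimuli, this bounds $\beta$ entrywise. If $Q=I$, then $\beta=u/(1-\theta)$ is bounded directly. Set

$$m=\Pi(L\beta Q),\qquad S=(1+\Lambda\tau)^2w,\qquad \sigma^2=\delta+\Pi(RQR^\top+LSL^\top).$$

In the one-stimulus model, symmetry lets us write $\alpha=u'\eta-\chi\sigma g+\alpha^\perp$, with $\alpha^\perp$ orthogonal to all affine functions of $(\eta,g)$. Gaussian integration by parts gives $\chi=-\frac1q\mathbb E\operatorname{div}_h\alpha\ge0$. Define $w'=\frac1q\mathbb E|\alpha^\perp|^2$ and $\Lambda'=\chi(1+\Lambda\tau)$. Since $|\alpha|\le B$, we have $|u'|\le B$ and $w'\le B^2$.

We check that $\Lambda'\le\Lambda_*$. For a smooth loss this follows from $\chi\le B/(1+B\tau)\le\Lambda_*/(1+\Lambda_*\tau)$. For the hinge loss, $\chi=\mathbb P(1-\tau<zh<1)/\tau\le2$. This is immediate if $\tau\ge\frac12$. Otherwise it holds because the absolute value of a centered Gaussian has density below $1$ on $[\frac12,1]$. The rank condition gives $\theta\le B/(B+1)$, so $\Lambda'\le2(B+1)$.

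The map $(\Lambda,u,w)\mapsto(\Lambda',u',w')$ is continuous, so it has a fixed point by Brouwer's theorem. At that point,

$$s=(1+\Lambda\tau)\alpha+\Lambda h=\big((1+\Lambda\tau)u+\Lambda m\big)\eta+(1+\Lambda\tau)\alpha^\perp .$$

The coefficient of $\eta$ equals $\beta$, because $m=(1+\Lambda\tau)\Pi(J\beta Q)-\tau\beta$. So (2) holds up to the added $\delta$, and a subsequential limit as $\delta\to0$ is a calibration. Finally, $\alpha$ is $B$-Lipschitz for a smooth loss. For the hinge loss it is $1/\tau$-Lipschitz, and $\tau\ge(1-\kappa)/B$. ∎

**Lemma 1.** *For $B$-regular calibrations, the map $\mathcal F(c)=\Pi(L_XTL_Y^\top)-m_Xm_Y$ preserves the set $\{|c|\le\sigma_X\sigma_Y\}$. It has a unique fixed point $c_*$ there, and $|\mathcal F^t(c)-c_*|\le C\kappa^t$. For two copies of one calibrated network, $c_*=\sigma^2$.*

*Proof.* We have $\mathcal F(c)=\Pi(R_XQR_Y^\top+L_X\Gamma(c)L_Y^\top)$ and $|\Gamma|\le\sqrt{S_XS_Y}$. Cauchy–Schwarz gives $|\mathcal F(c)|\le\sigma_X\sigma_Y$.

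The Jacobian of $p$ is symmetric with eigenvalues in $[0,1]$, so those of $\nabla_hs$ lie in $[-1/\tau,\Lambda]$. Where $\sigma>0$, (2) gives $\mathbb E\operatorname{Tr}\nabla_hs=0$. Averaging $(x+1/\tau)(\Lambda-x)\ge0$ over the eigenvalues yields

$$\tfrac1q\mathbb E\|\nabla_hs\|_F^2\le\Lambda/\tau. \tag{10}$$

By Mehler's formula and Cauchy–Schwarz, $\Gamma$ is therefore Lipschitz with constant $\sqrt{\Lambda_X\Lambda_Y/(\tau_X\tau_Y)}$. Where $\sigma_X\sigma_Y=0$, its domain is a single point.

Cauchy–Schwarz and (9) now show that $\mathcal F$ is a $\kappa$-contraction for the norm $\max_i|c_i|/\sqrt{\tau_{X,i}\tau_{Y,i}}$. The domain has bounded diameter in this norm, since $\sigma^2\le C\Pi(LL^\top)\le C'\Pi(J^2)\le C'B\tau$. The last assertion follows from (2). ∎

### A.2 Proof of Theorem 1

It suffices to show that the errors vanish along every sequence of $B$-regular instances with $\mu\to0$. The word "bounded" and the symbol $o(1)$ refer to this sequence.

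Let $g_X,g_Y$ now be $M\times q$ arrays of standard normals, independent of each other and of $\eta$. Realize all three as linear functions of a standard Gaussian vector in a Euclidean space $E$. For $u\in E^{\otimes k}$, let $\mathcal I(u)$ be its multiple Wiener integral. We call the $k$ tensor factors its *legs*. The Wick product is $\mathcal I(u)\diamond\mathcal I(v)=\mathcal I(u\otimes v)$. We use three standard facts [18]:

- $\mathcal I(u)$ has mean zero if $k\ge1$.
- $\mathcal I(u)\mathcal I(v)$ is the sum, over all partial matchings of legs of $u$ with legs of $v$, of $\mathcal I$ applied to the resulting contraction.
- On polynomials of bounded degree, each $L^r$ norm with $r<\infty$ is at most a dimension-free constant times the $L^2$ norm.

#### A.2.1 Tensor bounds

For a tensor with at least two legs, divide the legs into nonempty left and right sets and view the tensor as a matrix. Let $\|\cdot\|_\flat$ be the largest operator norm obtained in this way. An *array* $u=(u_i)_{i\le M}$, with $u_i\in E^{\otimes k}$ and $k\ge1$, is regarded as a tensor with $k+1$ legs. In particular $|u_i|\le\|u\|_\flat$.

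**Lemma 2.** *For arrays $u,v$, a matrix $A$ and a vector $x$,*

$$\|Au\|_\flat\le\|A\|\|u\|_\flat,\qquad \|(u_i\otimes v_i)_i\|_\flat\le\|u\|_\flat\|v\|_\flat,\qquad \Big\|\sum_ix_i\,u_i\otimes v_i\Big\|_\flat\le\|x\|_\infty\|u\|_\flat\|v\|_\flat .$$

*Proof.* The first bound is immediate. For the others, fix a division of the legs, which turns $u_i,v_i$ into matrices $U_i,V_i$. If $u_i$ has a right leg, then $\|\sum U_i^\top U_i\|\le\|u\|_\flat^2$. If it has a left leg, then $\|\sum U_iU_i^\top\|\le\|u\|_\flat^2$. The same holds for $v$.

For the second bound, we may assume that the index $i$ is on the left and that $u_i$ has a right leg. Then $\sum U_i^\top U_i\otimes V_i^\top V_i\preceq\|v\|_\flat^2\sum U_i^\top U_i\otimes I$.

For the third, after possibly exchanging names, $u_i$ has a left leg and $v_i$ has a right leg. The matrix equals $\sum x_i(U_i\otimes I)(I\otimes V_i)$. Its norm is at most $\|x\|_\infty\|\sum U_iU_i^\top\|^{1/2}\|\sum V_i^\top V_i\|^{1/2}$. ∎

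#### A.2.2 Gaussian approximation

A *profile* is a bounded family of covariance matrices $\Sigma_i$ of fixed size, constant on groups. Call a family of random vectors $(U_i)$ *Gaussian-like with profile $\Sigma$* if two conditions hold.

1. Each coordinate is a sum of boundedly many terms $\mathcal I(u_i)$, where the arrays $u$ have bounded order and bounded $\|u\|_\flat$.
2. There is a set $\mathcal G$ of $M-o(M)$ stimuli such that, uniformly for $i,j\in\mathcal G$, we have $\mathbb EU_iU_j^\top=\delta_{ij}\Sigma_i+o(1)$, and $\|u_i\|_\flat=o(1)$ for each term of order at least two.

**Lemma 3.** *Let $V_1,\dots,V_k$ be coordinates of such a family at stimuli in $\mathcal G$, with $k$ fixed and repetitions allowed. Let $:\!V_1\cdots V_k\!:$ be their Wick polynomial for the covariance $\delta_{ij}\Sigma_i$. Then, uniformly,*

$$\big\|:\!V_1\cdots V_k\!:-\,V_1\diamond\cdots\diamond V_k\big\|_{L^2}=o(1).$$

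*Consequently their joint moments differ from the Gaussian moments by $o(1)$.*

*Proof.* Expand $V_1\cdot(V_2\diamond\cdots\diamond V_k)$ by the product formula. Consider a term in which a tensor $u^1$ from $V_1$ shares a matched leg with a tensor $u^l$ from $V_l$. Contract these two first.

Unless all their legs are matched to each other, one of the two has both contracted and uncontracted legs. It then acts on the other as a matrix of norm $o(1)$. The remaining contractions multiply the Euclidean norm by bounded factors. Hence, up to $o(1)$ in $L^2$,

$$V_1\cdot(V_2\diamond\cdots\diamond V_k)=V_1\diamond\cdots\diamond V_k+\sum_{l\ge2}\mathbb E[V_1V_l]\mathop{\diamond}_{j\ne1,l}V_j .$$

This is the recursion defining Wick polynomials. Induction and the equivalence of norms prove the first claim. For the second, expand a monomial in Wick polynomials. The constant term is its Gaussian mean, and nonempty Wick products have mean zero. ∎

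Fix the family

$$\omega=(\eta,\ g_X,\ g_Y,\ L_X\beta_X\eta,\ L_Y\beta_Y\eta).$$

Its nonzero covariance blocks are $I$, $Q$, $L\beta Q$, $L\beta Q\beta'L'^\top$ and their transposes. Since $\mu\to0$, Markov's inequality shows that $\omega$ is Gaussian-like. Its profile is obtained by applying $\Pi$ to these blocks.

Say that $(y,\omega)$ *has profile $\Sigma$* if, for each $\delta>0$, there is a Gaussian-like family $(\tilde y,\omega)$ with profile $\Sigma'$ such that eventually

$$\max_i\|\Sigma_i-\Sigma_i'\|\le\delta,\qquad \mathbb E\|y-\tilde y\|^2\le\delta M .$$

By Lemma 3 and the method of moments, the squared 2-Wasserstein distance from the law of $(y_i,\omega_i)$ to $\mathcal N(0,\Sigma_i)$ then tends to zero on average over $i$.

**Lemma 4.** *Let $(y,\omega)$ have profile $\Sigma$. Let $F_i^k(y_i,\omega_i)$, for $k$ in a fixed finite set, be real functions that are the same within each group. Suppose that, for each value of the label, they agree with uniformly Lipschitz functions bounded at the origin. Suppose that under $\mathcal N(0,\Sigma_i)$ they are orthogonal to all affine functions, and let $S_i^{kl}$ be their covariances under that law.*

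*Choose $L_k\in\{L_X,L_Y\}$ and put $y^{+k}=L_kF^k(y,\omega)$. Then $(y^+,\omega)$ has a profile in which $y^+$ is independent of $\omega$ and has covariances $\Pi(L_kS^{kl}L_l^\top)$.*

*Proof.* Fix $\delta>0$. Constants in $O(\delta)$ do not depend on $\delta$, while other bounds may.

*Polynomial approximation.* Choose a Gaussian-like approximant $U=(\tilde y,\omega)$ with profile $\Sigma'$. If it is close enough, replacing $y$ by $\tilde y$ changes $F^k$ by at most $\delta$ in root mean square per stimulus. We may also ensure that

$$\|F_i^k(\Sigma_i^{1/2}Z)-F_i^k(\Sigma_i'^{1/2}Z)\|_{L^2}\le\delta$$

for a standard normal $Z$. Here we use that both $\eta$-blocks are standard normal, so the labels rarely differ. It follows that the affine component of $F_i^k$ under $\mathcal N(0,\Sigma_i')$ has norm at most $\delta$.

By Arzelà–Ascoli, the pairs $(F_i^k,\Sigma_i')$ range over a precompact set. The $L^2$ distance to a fixed polynomial is continuous on its closure. So finitely many polynomials suffice to approximate every $F_i^k$ within $\delta$. Choose one for each group and each $k$, expand it in Wick polynomials for $\Sigma_i'$, and delete the terms of degree zero and one.

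The resulting polynomials have bounded degree and coefficients. They are within $O(\delta)$ of $F_i^k$, and their covariances $S'^{kl}\in\mathcal D$ are within $O(\delta)$ of $S^{kl}$.

Let $\Theta_i^k$ be obtained by replacing each Wick polynomial with the Wick product of the corresponding coordinates of $U_i$. For $i\in\mathcal G$, Lemma 3 and uniform integrability give

$$\|F_i^k(U_i)-\Theta_i^k\|_{L^2}\le O(\delta)+o(1).$$

Uniformity in $i$ follows by passing to convergent subsequences of $(F_i^k,\Sigma_i')$. The other $o(M)$ stimuli have bounded errors. Thus $V^k=L_k\Theta^k$ approximates $y^{+k}$ within $O(\delta)+o(1)$ in root mean square per stimulus. It remains to show that $(V,\omega)$ is Gaussian-like with the expected profile.

*Tensor norms.* Each array in $\Theta^k$ has the form $(u_j\otimes v_j)_j$, with $u,v$ bounded by Lemma 2. By the same lemma, the arrays in $V^k$ are bounded, and their $i$th tensors have $\flat$-norm at most $C\max_j|(L_k)_{ij}|$. This is $o(1)$ outside a set of $o(M)$ stimuli. All these terms have order at least two, so $V$ is uncorrelated with $\omega$.

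*Covariances.* Put $N_{ij}=\mathbb E\Theta_i^k\Theta_j^l$. For $\|x\|_\infty\le1$, the quantity $\sum_jN_{ij}x_j$ is a sum of boundedly many inner products. Each pairs a tensor $u_i\otimes v_i$ with a leg permutation of some $\sum_jx_j\,u_j'\otimes v_j'$. It is therefore at most

$$|u_i|\,|v_i|\,\Big\|\sum_jx_j\,u_j'\otimes v_j'\Big\|_\flat\le C .$$

So the rows of $N$ have bounded $\ell^1$ norm, and likewise the columns. By Lemma 3, the entries of $N-S'^{kl}$ are uniformly $o(1)$ on $\mathcal G\times\mathcal G$. These two facts give $\|N-S'^{kl}\|_F^2=o(M)$.

The covariance $L_kNL_l^\top$ therefore differs from $L_kS'^{kl}L_l^\top$ by $o(1)$ in all but $o(M)$ rows. Since $\mu\to0$, the latter matrix equals $\Pi(L_kS'^{kl}L_l^\top)+o(1)$ entrywise after deleting $o(M)$ stimuli. This profile is within $O(\delta)$ of the stated one. ∎

#### A.2.3 Constructing the classifiers

For each network, define

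$$h^0=m\eta+\sigma g,\qquad h^{t+1}=L\,s(h^t,z)=L\beta\eta+L\,e(h^t,\eta).$$

Say that a pair $(h,h')$ *follows the model with parameter $c$* if it is a groupwise linear function of some $(y,\omega)$ whose profile gives $(h_i,h_i',\eta_i)$ the law of Section 2.3.

By symmetry and (2), $e$ is orthogonal to affine functions of $(h,\eta)$. It is then orthogonal to affine functions of any jointly Gaussian extension. Symmetry also gives $\mathbb Ee_Xe_Y^\top=\Gamma(c)I_q$. Lemma 4 and (2) show that one step of the iteration takes a pair with parameter $c$ to a pair with parameter $\mathcal F(c)$.

The pair $(h_X^0,h_Y^0)$ has parameter $0$. So $(h_X^t,h_Y^t)$ has parameter $\mathcal F^t(0)$, which is within $C\kappa^t$ of $c_*$.

For a single network, Lemma 4 with $y$ empty shows that $(h^0,h^1)$ follows the model for two copies of that network, with parameter $0$. Iterating this pair and applying Lemma 1 gives

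$$\limsup\tfrac1M\mathbb E\|h^{t+1}-h^t\|^2\le C\kappa^t, \tag{11}$$

where $C$ depends only on $B$ and $q$.

Put $\hat f=p(h^t,z)$, $\hat\alpha=\alpha(h^t,z)$ and $s=\hat\alpha+\Lambda\hat f$. Then $\hat\alpha_i\in-\partial\ell(\hat f_i,z_i)$ and $h^t=(1+\Lambda\tau)\hat f-\tau s$. Hence $h^{t+1}-h^t=(1+\Lambda\tau)(Js-\hat f)$. The error in (1) is therefore

$$\xi:=K\hat\alpha-\hat f=(I+K\Lambda)(1+\Lambda\tau)^{-1}(h^{t+1}-h^t).$$

Let $(f,\alpha)$ solve (1) and put $d=\alpha-\hat\alpha$, so that $f-\hat f=Kd+\xi$. Monotonicity of $\partial\ell$ gives $\langle d,f-\hat f\rangle\le0$. Thus

$$\|Kd\|^2\le B\langle d,Kd\rangle\le B\|d\|\|\xi\|\le2B^2\sqrt M\,\|\xi\| .$$

By (11), $\limsup\frac1M\mathbb E\|f-\hat f\|^2\le C\kappa^{t/2}$. The map $p$ is 1-Lipschitz in $h$, and changing the label moves it by at most $2B\tau$. So the Gaussian approximation passes from $h^t$ to $\hat f$. Letting $t\to\infty$ proves the Wasserstein statement.

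It remains to compute $\mathbb E\langle p_X,p_Y\rangle$. In the coupled model,

$$\tfrac1q\mathbb E\langle h_X,h_Y\rangle=\Pi(L_XTL_Y^\top),\qquad \tfrac1q\mathbb E\langle s_X,s_Y\rangle=\Pi(T),$$

$$\tfrac1q\mathbb E\langle h_X,s_Y\rangle=m_X\beta_Y=\Pi(L_XT),\qquad \tfrac1q\mathbb E\langle s_X,h_Y\rangle=\beta_Xm_Y=\Pi(TL_Y^\top).$$

Since $p=(1+\Lambda\tau)^{-1}(h+\tau s)$ and $J=(1+\Lambda\tau)^{-1}(L+\tau)$, we obtain $\mathbb E\langle p_X,p_Y\rangle=q\,\Pi(J_XTJ_Y)$. Summing over stimuli proves (5). ∎

### A.3 Proof of Theorem 2

The main step is to show that the effects of changing different labels cannot all point in one direction. For a family $(x^j)_{j\le M}$ of $M\times q$ arrays, put

$$\|x\|_\star^2=\sup_{\|v\|=1}\sum_j\langle v,x^j\rangle^2 .$$

**Lemma 5.** *Fix the labels and offsets. For each $j$, change label $j$ in any way, and let $\alpha^j$ be the new solution of (1). Then $\|(\alpha^j-\alpha)_j\|_\star\le C$.*

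*Proof.* Note first that $\sum_j|x_i^j|^2\le q\|x\|_\star^2$ for every stimulus $i$. By Cauchy–Schwarz in $i$, the pointwise bound $|R_i^j|\le(|x_i^j|+|\tilde x_i^j|)\,|w_i^j|$ therefore implies

$$\|R\|_\star\le\sqrt q\,\big(\|x\|_\star+\|\tilde x\|_\star\big)\max_j\|w^j\|. \tag{12}$$

Absorb the offsets into the losses. Put $\phi_i(u)=\nabla\ell(f_i+u,z_i)-\nabla\ell(f_i,z_i)$ and $u^j=K(\alpha^j-\alpha)$. Then

$$\alpha^j-\alpha=r^j-\phi(u^j),$$

where $r^j$ is supported on stimulus $j$ and $\|r^j\|\le2B$. In particular $\|r\|_\star\le2B$.

Set $H=(I+BK)^{-1}K$ and $\psi(u)=Bu-\phi(u)$. Then $u^j=H(r^j+\psi(u^j))$. The map $\psi$ is $B$-Lipschitz and $B\|H\|\le\kappa$. So the iterates

$$u_0^j=0,\qquad u_{t+1}^j=H\big(r^j+\psi(u_t^j)\big)$$

converge to $u^j$, and their increments $w_t^j=u_{t+1}^j-u_t^j$ satisfy $\|w_t^j\|\le C\kappa^t$. Since $\nabla\psi_i$ is $B$-Lipschitz,

$$w_{t+1}^j=H\big(\nabla\psi(0)w_t^j+R_t^j\big),\qquad |R_{t,i}^j|\le B\big(|u_{t,i}^j|+|u_{t+1,i}^j|\big)|w_{t,i}^j| .$$

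The operator $H\nabla\psi(0)$ does not depend on $j$ and has norm at most $\kappa$. Put $a_t=\|w_t\|_\star$ and $A_t=a_0+\dots+a_t$. By (12),

$$a_{t+1}\le\kappa a_t+C\kappa^tA_t .$$

Unrolling gives $a_{t+1}\le C(t+1)\kappa^tA_t$. Therefore

$$\|u\|_\star\le\sup_tA_t\le a_0\prod_{t\ge0}\big(1+C(t+1)\kappa^t\big)\le C' .$$

Finally, $|\phi_i(u)-\nabla\phi_i(0)u|\le B|u|^2$, so (12) bounds $\|\phi(u)\|_\star$ as well. ∎

**Reduction to a covariance.** Put $d=\alpha_X-\alpha_Y$, so that $f_X-f_Y=\Delta\alpha_X+K_Yd$. Smoothness gives $\|d\|\le B\|f_X-f_Y\|$. Co-coercivity of $\nabla\ell$ gives

$$\|d\|^2/B\le-\langle d,f_X-f_Y\rangle\le\|d\|\,\|\Delta\alpha_X\| .$$

Together these imply

$$\frac{\|\Delta\alpha_X\|}{1+B^2}\le\|f_X-f_Y\|\le(1+B^2)\|\Delta\alpha_X\| .$$

It is now enough to prove, for every unit array $v$, that

$$c_1\nu^2\le\mathbb E\langle v,\alpha\rangle^2\le C. \tag{13}$$

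Applying (13) to each row of $\Delta$ and each of the $q$ coordinates then gives the theorem.

Let $D$ be the block-diagonal Hessian of the losses at the solution. Differentiating (1) in the offsets gives

$$-\frac{\partial\alpha}{\partial\vartheta}=D^{1/2}\big(I+D^{1/2}KD^{1/2}\big)^{-1}D^{1/2},\qquad\text{so}\qquad \frac D{1+B^2}\preceq-\frac{\partial\alpha}{\partial\vartheta}\preceq BI. \tag{14}$$

**Upper bound.** Let $F=\langle v,\alpha\rangle$. It has mean zero by symmetry. Let $\operatorname{osc}_j$ be the largest change in $F$ obtained by altering label $j$. Lemma 5 gives $\sum_j\operatorname{osc}_j^2\le C$ for all labels and offsets.

Write $\eta=\eta^0+B^{-1/2}Z$, where $Z$ is an independent standard normal array and $\eta^0$ has column covariance $Q-I/B$. Given $(\eta^0,\vartheta)$, the labels are independent. The Efron–Stein inequality bounds the conditional variance of $F$ by $C$.

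Let $\bar F=\mathbb E[F\mid\eta^0,\vartheta]$. Its gradient in $\eta_j^0$ is $\sqrt B\,\mathbb E[FZ_j\mid\eta^0,\vartheta]$. This is unchanged if we subtract from $F$ its value with $Z_j$ resampled. Hence

$$\sum_j|\nabla_{\eta_j^0}\bar F|^2\le qB\,\mathbb E\Big[\sum_j\operatorname{osc}_j^2\,\Big|\,\eta^0,\vartheta\Big]\le C .$$

By (14), $\bar F$ is also $B$-Lipschitz in $\vartheta$. The Gaussian Poincaré inequality bounds $\operatorname{Var}\bar F$, which proves the upper bound in (13).

**Lower bound.** Assume $\nu>0$. The upper bound and $f=K\alpha$ give $\mathbb E|f_i+\vartheta_i|^2\le C$ for every $i$. So $f_i+\vartheta_i$ lies in a fixed ball with probability at least $\frac12$. The Hessian of $\ell$ is uniformly positive on that ball, and hence $\mathbb ED\succeq c_2I$ for some $c_2>0$. Cauchy–Schwarz, Gaussian integration by parts and (14) give

$$\nu\,(\mathbb EF^2)^{1/2}\ge-\mathbb E\big[F\langle v,\vartheta\rangle\big]=-\nu^2\,\mathbb E\Big\langle v,\frac{\partial\alpha}{\partial\vartheta}v\Big\rangle\ge\frac{c_2\nu^2}{1+B^2}.$$

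This proves (13). ∎

### A.4 Representations with small coherence

Fix $a,b>0$ and $Q=I$, and let every group contain at least $M/B$ stimuli. Suppose that, before centering, the pairs $(x_i,y_i)$ are $B$-Lipschitz functions of independent standard Gaussian vectors, with one function for each group. The dimensions are arbitrary. We claim that, with probability tending to one, $\mu=O(\sqrt{\log M/M})$ uniformly over $0\le\Lambda_X,\Lambda_Y\le B$.

With $\bar X=X/\sqrt M$, we have $K=a^{-1}\big(I-b(a\bar X\bar X^\top+bI)^{-1}\big)$. This is a bounded Lipschitz function of $\bar X$ in operator norm. So each entry of each matrix $A$ in the definition of $\mu$ is $O(M^{-1/2})$-Lipschitz in the Gaussian inputs.

Apply Gaussian concentration, with a union bound over the entries and over a polynomial-size grid of the parameters $\Lambda_X,\Lambda_Y,D,D'$. This gives $\max_{ij}|A_{ij}-\mathbb EA_{ij}|=O(\sqrt{\log M/M})$. The matrix $\mathbb EA$ has bounded norm and is invariant under permutations within groups. Its diagonal therefore lies in $\mathcal D$, and its other entries are $O(1/M)$. This proves the claim.

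The same argument covers the teacher covariance $Q=I+K_Z-\operatorname{diag}K_Z$, where $Z$ is a third such network with $a\ge1$. It also covers $a=0$ when $\|X\|,\|Y\|\le B\sqrt M$ with probability tending to one. In that case, first project $X$ and $Y$ onto this convex set.
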